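\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs,enumitem,natbib,hyperref,fullpage,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}

\title{\textbf{The Exact Power of Weighting in Spline Ensembles}\\
\large Half an Order from Equally Spaced Knots, Twice the Order from Staggered Knots}
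\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A least squares spline of order $r$ on $[0,1]^d$ converges no faster than $n^{-2r/(2r+d)}$, however smooth the target. Averaging nested fits does not change this rate. We show that averaging over the usual dictionary of splines with $m=1,2,3,\dots$ equal cells per axis does change it, and we determine by exactly how much.

For every smooth nondegenerate target and smooth design density, the best convex weights achieve the rate with $r$ replaced by $r+\frac12$. The fixed law $w_m\propto m^r$ attains it. Geometric and Fibonacci laws remain at $r$, while uniform weights, and all nonincreasing weights, are limited to $1$. The gain comes entirely from the bias, and its size is arithmetic. The biases of the learners are correlated through least common multiples, and gaps between Farey fractions prevent further improvement.

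When the knots may also be chosen, the exact limit for convex ensembles is $2r$. A plain average of fits on staggered Chebyshev grids attains it on the whole cube. The least possible bias of $K$ learners with $M$ knots per axis is of exact order $(KM)^{-r}+M^{-2r}$ in every dimension. We prove the results in the white noise model and transfer them to random design regression under conditions on the cell sizes.
\end{abstract}

\section{Introduction: From Weighting Laws to Rates of Convergence}

\citet{fokoue2025} proposes that an ensemble of stable learners is useful because its weights alter what can be approximated. The proposal concerns ordered dictionaries, such as splines ordered by knot resolution. It compares uniform, polynomial, geometric and Fibonacci weighting laws, and it argues, by a proof sketch, that geometric laws are rate-optimal. It leaves open whether any law can outperform a well tuned single learner by more than a constant factor.

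The theory of model averaging suggests a negative answer. \citet{peng2022} and \citet{cuig2026} determine when averaging nested least squares fits improves on selection by a constant fraction. \citet{xu2022} ask whether the order of the risk can improve, and show that nested averaging at most halves it. \citet{cuib2026} state this bound for arbitrary nested collections and study non-nested averaging over subsets of regressors. Splines with an increasing number of equally spaced knots, however, are ordered without being nested. We therefore ask:

\begin{quote}
\emph{Can nonnegative weights make regression splines converge at a faster rate than any one of them? If so, what is the best rate, and which weighting law attains it?}
\end{quote}

Say that a class of ensembles has \emph{order $t$} if its smallest risk lies between two constant multiples of $n^{-2t/(2t+d)}$. For splines of order $r$, that is, of degree $r-1$, we obtain the following answer. It holds for each smooth nondegenerate target separately.

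\begin{center}
\begin{tabular}{llc}
\toprule
Knots & Weights & Order\\
\midrule
equally spaced & nonincreasing, including uniform & $1$\\
equally spaced & one learner, geometric, or Fibonacci & $r$\\
equally spaced & all convex weights; attained by $w_m\propto m^r$ & $r+\frac12$\\
\midrule
arbitrary & one learner, or any nested ensemble & $r$\\
arbitrary & all convex weights; attained by staggered grids & $2r$\\
\bottomrule
\end{tabular}
\end{center}

For cubic splines on an interval, the four rates are $n^{-2/3}$, $n^{-8/9}$, $n^{-9/10}$ and $n^{-16/17}$.

The closest earlier work averages over shifted or random partitions. That shifting can raise the approximation order is known from the averaged shifted histogram \citep{scott1985}. In the periodic setting it is known from cycle spinning \citep{coifman1995}, where averaging a projection over all translations doubles its order. For piecewise constant learners ($r=1$), \citet{arlot2014} prove that purely random forests have smaller bias than their trees. \citet{mourtada2020} prove that Mondrian forests are minimax up to smoothness $3/2$ on the cube, and up to smoothness $2$ away from its boundary. The idea of shifting in the last row of the table comes from this literature. We carry it out for every $r$, with boundaries, a nonuniform design and the fewest possible learners, and we prove that no convex spline ensemble does better. We know of no precedent for the half-order law in the third row, which involves no shifts and no randomization.

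Several tools are classical. The leading Bernoulli term in the bias of one spline is due to \citet{barrow1978}; see also \citet{zhou1998} and \citet{cattaneo2020}. Integrals of products of dilated Bernoulli functions go back to \citet{franel1924}. Our expansion of the bias uses correctors in the manner of periodic homogenization, and the Chebyshev grading is familiar from polynomial approximation.

\subsection*{Contributions}
\begin{enumerate}[itemsep=2pt]
\item We expand the bias of an arbitrary weighting of the equally spaced dictionary in terms of an arithmetic quadratic form (Theorem~\ref{thm:decomp}).
\item We find the optimal rate for this dictionary, a law that attains it, and the exact rates of the uniform, geometric and Fibonacci laws (Theorem~\ref{thm:half}).
\item We find the optimal rate over all knots and convex weights, and the exact trade between the number of learners and their size (Theorem~\ref{thm:double}).
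\end{enumerate}

\subsection*{Organization of the Paper}
Section~2 fixes the model. Section~3 analyzes bias and variance, and Section~4 proves the main theorems. Section~5 treats minimax optimality, tuning and random design. Section~6 works out an example with exact constants.

\section{Spline Ensembles: Definitions and Assumptions}

\subsection{Base Learners}

Fix integers $r,d\ge1$ and a density $p$ on $[0,1]^d$. Let $\sH=L^2(p\,dx)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A \emph{grid} $T=(T_1,\dots,T_d)$ consists of finite sets of knots $T_j\subset(0,1)$, which cut the axes into \emph{cells}. Put
\[
S(T_j)=\operatorname{span}\bigl\{1,x,\dots,x^{r-1},\ (x-t)_+^{r-1}:t\in T_j\bigr\},
\qquad V_T=S(T_1)\otimes\cdots\otimes S(T_d),
\]
where $(x-t)_+^0=\mathbf 1\{x>t\}$. Let $P_T$ be the orthogonal projection of $\sH$ onto $V_T$.

Until Section~\ref{sec:reg}, the target $f$ is observed in white noise: $Y(g)=\langle f,g\rangle+\sigma n^{-1/2}Z(g)$ for $g\in\sH$, where $\sigma>0$ and $Z$ is the isonormal Gaussian process. The least squares learner on $T$ is $h_T=\sum_iY(\phi_i)\phi_i$, for any orthonormal basis $(\phi_i)$ of $V_T$. Its approximation error is
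\[
e_T=f-P_Tf .
\]

\subsection{Weighted Ensembles}

An \emph{ensemble} is a finite sum $\hat f_w=\sum_kw_kh_{T^k}$ with $w_k\ge0$ and $\sum_kw_k=1$. The weights and grids are nonrandom. In lower bounds they may depend on $f$, $p$ and $n$. With $A_w=\sum_kw_kP_{T^k}$, the risk is
\begin{equation}\label{eq:risk}
\cE(w)=\E\|\hat f_w-f\|^2
=\underbrace{\Bigl\|\sum_kw_ke_{T^k}\Bigr\|^2}_{\cA(w)}
+\underbrace{\frac{\sigma^2}{n}\|A_w\|_{\HS}^2}_{\cV(w)} .
\end{equation}
If every learner has at most $M$ knots per axis, convexity of the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:varup}
\cV(w)\le\sigma^2(M+r)^d/n .
\end{equation}

\subsection{Two Dictionaries}

\begin{definition}[Equally Spaced Dictionary]
The $m$th learner, $m\ge1$, has the knots $1/m,\dots,(m-1)/m$ on every axis. We write $V_m$ and $e_m$ for its space and its error. A \emph{geometric law} is a family of weights on $\{1,\dots,M\}$, indexed by $M$, with $w_m\asymp\rho^{m-M}$ for a fixed $\rho>1$. Fibonacci weights form a geometric law with $\rho=(1+\sqrt5)/2$.
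\end{definition}

\begin{definition}[Staggered Ensemble]
For $u\in[0,1)$, the grid $T(M,u)$ has on every axis the knots
\[
\sin^2\Bigl(\frac{\pi\nu}{2M}\Bigr),\qquad \nu\in(u+\Z)\cap[1,M-1].
\]
The $(M,K)$ \emph{staggered ensemble} is the plain average of the learners on $T(M,k/K)$, $k=0,\dots,K-1$.
\end{definition}

Neither dictionary depends on $p$.

\subsection{Standing Assumptions}

Let $C^t$ denote the functions on $[0,1]^d$ whose derivatives of order $\lceil t\rceil-1$ are H\"older with exponent $t-\lceil t\rceil+1$.

\begin{description}[itemsep=2pt]
\item[(A1) Design.] $0<p_-\le p\le p_+<\infty$.
\item[(A2) Smoothness.] $f\in C^s$ and $p\in C^{s-r}$ for some $s\in(r,2r]$.
\item[(A3) Nondegeneracy.] At some point, $\partial_1^rf,\dots,\partial_d^rf$ are all nonzero.
\end{description}

Assumptions (A1) and (A2) hold throughout. Assumption (A3) is needed only for lower bounds. For $d=1$ it says that $f$ is not a polynomial of degree less than $r$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$, $M$, $K$ or the grids. In upper bounds they depend on $f$ and $p$ only through $p_\pm$ and the H\"older norms.

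\subsection{Two Classical Facts}

For a cell $I$ of $T_j$, let $\tilde I$ be the union of $I$ and its $r-1$ neighbors on each side, as far as they exist. The local Jackson inequality \citep[Chapter XII]{deboor2001} states that for $g\in W^{r,\infty}[0,1]$ there is $v\in S(T_j)$ with
\begin{equation}\label{eq:jackson}
\|g-v\|_{L^\infty(I)}\le C_r|\tilde I|^r\|g^{(r)}\|_{L^\infty(\tilde I)}\qquad\text{for every cell }I .
\end{equation}
Let $\Pi_j$ be the $L^2(dx)$ projection onto $S(T_j)$, acting in the variable $x_j$. These projections commute, and their product maps into $V_T$. Hence
\begin{equation}\label{eq:tensor}
\dist(g,V_T)\lesssim\sum_j\|g-\Pi_jg\|_{L^2(dx)} .
\end{equation}
In particular, $\|e_m\|\lesssim m^{-r}$ and $\|e_{T(M,u)}\|\lesssim M^{-r}$.

Second, let $\beta_l(t)=B_l(\{t\})/l!$, where $B_l$ is the Bernoulli polynomial and $\{t\}$ is the fractional part. Set $\beta_{-1}=0$. Then $\beta_0=1$, and $\beta_l'=\beta_{l-1}$ off the integers. For $l\ge1$ we have $\beta_l\in W^{l-1,\infty}(\R)$ and, almost everywhere,
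\begin{equation}\label{eq:bern}
\beta_l(t)=-\sum_{k\ne0}\frac{e^{2\pi ikt}}{(2\pi ik)^l},
\qquad
\frac1K\sum_{k=0}^{K-1}\beta_l\Bigl(t-\frac kK\Bigr)=K^{-l}\beta_l(Kt).
\end{equation}

\section{Bias and Variance of a Spline Ensemble}

\subsection{Limits That Hold for All Grids}

In this subsection assume (A3). Fix a cube $Q=Q_1\times\dots\times Q_d\subset(0,1)^d$ on which every $\partial_j^rf$ is bounded away from zero. Fix a nonzero smooth $\psi\ge0$ supported in $[1/3,2/3]$. For an interval $I=[t,t+\ell]\subset Q_j$, define
\[
g_I(x)=\frac1{p(x)}\,\psi^{(r)}\Bigl(\frac{x_j-t}{\ell}\Bigr)\prod_{i\ne j}\mathbf 1_{Q_i}(x_i).
\]
Scaling and $r$ integrations by parts in $x_j$ give
\begin{equation}\label{eq:test}
\|g_I\|^2\asymp\ell,\qquad \int|g_I|\,p\lesssim\ell,\qquad |\langle g_I,f\rangle|\gtrsim\ell^{r+1}.
\end{equation}
The same integrations show that $g_I\perp V_T$ whenever $T_j$ has no knot in the interior of $I$.

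\begin{lemma}[Lower Bounds on Bias]\label{lem:bias}
For every grid $T$ and every $j$,
\begin{equation}\label{eq:pieces}
\|e_T\|^2\gtrsim\sum_I|I|^{2r+1}\gtrsim(1+\#T_j)^{-2r},
\end{equation}
where $I$ runs over the pieces into which $T_j$ cuts $Q_j$. For every ensemble,
\begin{equation}\label{eq:square}
\cA(w)^{1/2}\ge\|f\|^{-1}\sum_kw_k\|e_{T^k}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $g_I$ are orthogonal to each other and to $V_T$. Bessel's inequality and \eqref{eq:test} give the first bound in \eqref{eq:pieces}, and Jensen's inequality gives the second. For \eqref{eq:square}, use $\langle e_T,f\rangle=\|e_T\|^2$, average over the learners, and apply Cauchy--Schwarz.
\end{proof}

Thus convex weights can at best square the approximation error. The next lemma shows that they cannot average away the noise of accurate learners, wherever the knots are placed.

\begin{lemma}[Accurate Learners Share Their Noise]\label{lem:var}
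There is $c_0>0$ with the following property. For any ensemble and integer $L\ge1$, let $W_L$ be the total weight of the learners with $\|e_T\|\le c_0L^{-r}$. Then
\[
\cV(w)\ge\frac{\sigma^2W_L^2L^d}{4n}.
\]
\end{lemma}

\begin{proof}
Divide each $Q_j$ into $L$ segments of length $\ell=|Q_j|/L$. This divides $Q$ into $L^d$ subcubes. On the $i$th subcube, with lower corner $t$, let $\phi_i$ be $\prod_j\psi((x_j-t_j)/\ell)$ normalized in $\sH$. The $\phi_i$ are orthonormal.

Let $\epsilon<1/(6r)$ be a small constant, and suppose $\|e_T\|\le c_0L^{-r}$. Call a piece $I$ in \eqref{eq:pieces} \emph{long} if $|I|>\epsilon\ell$. A long piece meets at most $|I|/\ell+2\le3(|I|/(\epsilon\ell))^{2r+1}$ segments. By \eqref{eq:pieces}, at most $Cc_0^2\epsilon^{-2r-1}L$ segments of $Q_j$ meet a long piece. Given $\epsilon$, choose $c_0$ to make this at most $L/(4d)$. Then at least three quarters of the subcubes have no side that meets a long piece.

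Consider such a subcube. Any $\tilde I$ that meets the middle third of one of its sides lies within that side and has length at most $2r\epsilon\ell$. By \eqref{eq:jackson} and \eqref{eq:tensor}, $\dist(\phi_i,V_T)\le C\epsilon^r$. Choose $\epsilon$ so that the square of this bound is at most $1/3$. Then $\langle P_T\phi_i,\phi_i\rangle\ge2/3$, and therefore $\sum_i\langle P_T\phi_i,\phi_i\rangle\ge L^d/2$.

The other learners contribute nonnegative terms, so
\[
\|A_w\|_{\HS}^2\ge\sum_i\langle A_w\phi_i,\phi_i\rangle^2
\ge L^{-d}\Bigl(\sum_i\langle A_w\phi_i,\phi_i\rangle\Bigr)^2\ge\frac{W_L^2L^d}4.\qedhere
\]
\end{proof}

\subsection{A Two-Scale Expansion of the Bias}

Averaging will cancel the leading term of the bias. We therefore need to control what remains, including the effects of the boundary and of $p$.

\begin{proposition}[Bias beyond the Saturation Order]\label{prop:exp}\leavevmode
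\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $s\le r+\frac12$, then for all $m\ge1$,
\[
\Bigl\|e_m-m^{-r}\sum_{j=1}^d\partial_j^rf(x)\,\beta_r(mx_j)\Bigr\|\lesssim m^{-s}.
\]
\item If $s\le2r$, then for all $M,K\ge1$,
\[
\Bigl\|\frac1K\sum_{k=0}^{K-1}e_{T(M,k/K)}\Bigr\|\lesssim M^{-s}+(KM)^{-r}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We construct an explicit function that is orthogonal to $V_T$ and whose difference from $f$ is within $O(M^{-s})$ of a spline. Such a function is within $O(M^{-s})$ of $e_T$. Put $\gamma=s-r\in(0,r]$, and write $M=m$ in case (a). We may assume that $M$ exceeds a large constant, since the claims are trivial for bounded $M$.

\medskip
\emph{Step 1: a common coordinate.}
Define an increasing map $\nu:[0,1]\to[0,M]$ by $x=\nu/M$ in case (a) and by $x=\sin^2(\pi\nu/(2M))$ in case (b). In both cases the knots of the grid $T$ under study are the points with $\nu\in(u+\Z)\cap[1,M-1]$, where $u=0$ in case (a). All cells have length $O(1/M)$.

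Let $\bar\nu=\min(\nu,M-\nu)$ and $J=\{x:\bar\nu\ge1\}$. On $J$ define the local cell width $\Delta=dx/d\nu$, its derivative $\Delta'=d\Delta/dx$, the operator $D=\Delta\,d/dx=d/d\nu$, and a function $\eta$ as follows:
\[
\begin{array}{llll}
\text{(a)}&\Delta=1/M,&\Delta'=0,&\eta=1\text{ if }\bar\nu\le2,\quad \eta=1/M\text{ otherwise};\\[4pt]
\text{(b)}&\Delta=\frac{\pi}{2M}\sin\frac{\pi\nu}{M},&\Delta'=\frac\pi M\cot\frac{\pi\nu}M,&\eta=1/\bar\nu .
\end{array}
\]
In both cases $1/M\le\eta\le1$, $\Delta\lesssim1/M$, and $|D^l\Delta'|\lesssim\eta^{l+1}$ for each $l\ge0$. In case (b) we also have $\Delta\eta\asymp M^{-2}$. Since $\Delta^r\eta^\gamma=\Delta^{r-\gamma}(\Delta\eta)^\gamma$, it follows that
\begin{equation}\label{eq:balance}
\Delta^r\eta^\gamma\lesssim M^{-s}\qquad\text{on $\{\bar\nu>2\}$ in case (a), and on all of $J$ in case (b).}
\end{equation}
Let $\chi=\chi_0(\nu)\chi_0(M-\nu)$, where $\chi_0$ is a fixed smooth function equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$.

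\medskip
\emph{Step 2: smoothing.}
Extend $f$ and $p$ to $\R^d$ with comparable H\"older norms. Convolve them at scale $1/M$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,2r$ vanish. By Taylor's formula, the resulting functions $\tilde f$ and $\tilde p$ satisfy
\[
\|\partial^\alpha(f-\tilde f)\|_\infty\lesssim M^{|\alpha|-s}\quad(|\alpha|\le r),
\qquad \|p-\tilde p\|_\infty\lesssim M^{-\gamma}.
\]
In particular $\tilde p\ge p_-/2$. Moreover, each of $a=\partial_j^r\tilde f$, $a=\tilde p$ and, by the chain rule, $a=1/\tilde p$ satisfies
\begin{equation}\label{eq:moll}
\|\partial^\alpha a\|_\infty\lesssim M^{(|\alpha|-\gamma)_+}\qquad\text{for each }\alpha .
\end{equation}

\medskip
\emph{Step 3: amplitudes.}
We work in the direction $x_1$. Thus $\nu,\Delta,\eta,\chi$ are functions of $x_1$, and $\partial=\partial_1$. For an integer $k\ge0$, let $\cS_k$ consist of the smooth functions $a$ on $J\times[0,1]^{d-1}$, depending on $M$ but not on $u$, such that uniformly in $M$,
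\[
|D^la|\lesssim\eta^{\min(k+l,\gamma)},\qquad
|D^l\partial_j^qa|\lesssim M^{(q-\gamma)_+}\qquad(l,q\ge0,\ j\ne1).
\]
The definition and Leibniz's rule give
\[
\cS_{k+1}\subset\cS_k,\qquad D\cS_k\subset\cS_{k+1},\qquad \cS_k\cS_{k'}\subset\cS_{k+k'}.
\]
By Step 1, $\Delta'\in\cS_1$. Also $\chi\in\cS_0$, because for $l\ge1$ the function $D^l\chi$ is bounded and vanishes unless $\eta\ge1/2$.

Every $a$ satisfying \eqref{eq:moll} lies in $\cS_0$. Indeed,
$D(\Delta^i\partial^ia)=\Delta^{i+1}\partial^{i+1}a+i\Delta'\Delta^i\partial^ia$.
By induction, $D^la=\sum_{i\le l}c_{l,i}(x_1)\Delta^i\partial^ia$ with $c_{l,i}\in\cS_{l-i}$. The claim then follows from
\[
|\Delta^i\partial^ia|\lesssim M^{-\min(i,\gamma)}\le\eta^{\min(i,\gamma)},
\qquad |\Delta^i\partial^i\partial_j^qa|\lesssim M^{(q-\gamma)_+}.
\]

Let $\cT_k$ consist of the sums of boundedly many terms $a\beta_l$, where $l\ge0$ is bounded, $\beta_l$ stands for $\beta_l(\nu(x_1)-u)$, and $a\in\cS_k$ vanishes for $x_1$ outside the support of $\chi$. We treat these as formal sums and extend them by zero outside $J$. Between knots,
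\begin{equation}\label{eq:rule}
\partial\bigl(\Delta^ia\beta_l\bigr)=\Delta^{i-1}\bigl[a\beta_{l-1}+(Da+i\Delta'a)\beta_l\bigr],
\end{equation}
and $Da+i\Delta'a\in\cS_{k+1}$ if $a\in\cS_k$.

\medskip
\emph{Step 4: the corrector.}
Put $\cL F=\partial^r(\tilde p^{-1}\partial^rF)$, with derivatives taken between knots. Define, term by term,
\[
\cG(a\beta_l)=\Delta^{2r}\,\tilde p\,a\,\bigl(\beta_{l+2r}-\beta_{l+2r}(0)\bigr).
\]
For $a\beta_l\in\cT_k$, repeated use of \eqref{eq:rule} gives
\begin{equation}\label{eq:parametrix}
\tilde p^{-1}\partial^r\cG(a\beta_l)\in\Delta^r\bigl(a\beta_{l+r}+\cT_{k+1}\bigr),
\qquad \cL\cG(a\beta_l)\in a\beta_l+\cT_{k+1}.
\end{equation}
Set $R_0=\chi\,\partial^r\tilde f\cdot\beta_0$ and $R_{k+1}=R_k-\cL\cG R_k$. Then $R_k\in\cT_k$. Define
\[
F_1=\cG(R_0+\dots+R_{r-1}),\qquad U_1=\tilde p^{-1}\partial^rF_1\in\Delta^r\cT_0 .
\]
The sum $\cL F_1$ telescopes to $R_0-R_r$. Hence, between knots,
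\begin{equation}\label{eq:resid}
\partial^r(\tilde f-U_1)=(1-\chi)\partial^r\tilde f+R_r,\qquad |R_r|\lesssim\eta^\gamma,
\end{equation}
where the last bound uses $\gamma\le r$. As a function of $x_1$, $F_1$ lies in $W^{2r-1,\infty}$, vanishes near $0$ and $1$, and vanishes at every knot. Construct $F_j$ and $U_j$ in the same way in the other directions.

\medskip
\emph{Step 5: the corrector approximates the error.}
We claim that, uniformly in $u$,
\begin{equation}\label{eq:corr}
\Bigl\|e_T-\sum_jU_j\Bigr\|\lesssim M^{-s}.
\end{equation}
Integration by parts in $x_j$ shows that $\partial_j^rF_j$ integrates to zero against polynomials in $x_j$ of degree less than $r$. For a knot $t$ it also gives
\[
\int_0^1\partial_j^rF_j\cdot(x_j-t)_+^{r-1}\,dx_j=(-1)^r(r-1)!\,F_j\big|_{x_j=t}=0 .
\]
Thus $U_j^*=p^{-1}\partial_j^rF_j$ is orthogonal to $V_T$ in $\sH$, and so
$e_T-\sum_jU_j^*=(\Id-P_T)(f-\sum_jU_j^*)$.
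By Step 2, $\|U_j-U_j^*\|\lesssim M^{-r-\gamma}$ and $\|f-\tilde f\|\lesssim M^{-s}$. In view of \eqref{eq:tensor}, it remains to prove that
\[
\|(\Id-\Pi_j)U_i\|_{L^2(dx)}\lesssim M^{-s}\quad(i\ne j),
\qquad \|(\Id-\Pi_j)(\tilde f-U_j)\|_{L^2(dx)}\lesssim M^{-s}.
\]
The first bound follows from \eqref{eq:jackson}, since $U_i$ is smooth in $x_j$ and $|\partial_j^rU_i|\lesssim M^{-r}M^{r-\gamma}=M^{-\gamma}$.

For the second, fix the variables other than $x_j$. The function $\tilde f-U_j$ lies in $W^{r-1,\infty}$ and is smooth between knots. Subtracting multiples of $(x_j-t)_+^{r-1}$, $t\in T_j$, removes the jumps of its $(r-1)$st derivative. The result lies in $W^{r,\infty}$, and its $r$th derivative is given by \eqref{eq:resid}. Apply \eqref{eq:jackson} to it, distinguishing two kinds of cells.
\begin{itemize}[itemsep=2pt]
\item If $\tilde I\subset\{\bar\nu>2\}$, then on $\tilde I$ we have $\chi=1$, the functions $\Delta$ and $\eta$ vary by bounded factors, and $|\tilde I|\lesssim\Delta$. The error on $I$ is $O(\Delta^r\eta^\gamma)=O(M^{-s})$ by \eqref{eq:balance}.
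\item There are $O(1)$ other cells, and the $r$th derivative is bounded there. In case (a) they have $|\tilde I|\lesssim M^{-1}$ and contribute $O(M^{-r-1/2})$ to the $L^2$ norm. In case (b) they have $|\tilde I|\lesssim M^{-2}$ and contribute $O(M^{-2r})$.
\end{itemize}
The restrictions on $s$ make all these contributions $O(M^{-s})$. This proves \eqref{eq:corr}.

\medskip
\emph{Step 6: proof of \textnormal{(a)}.}
By \eqref{eq:parametrix}, $U_1\in M^{-r}(\chi\,\partial^r\tilde f\,\beta_r+\cT_1)$. Here $\gamma\le1/2$, so elements of $\cT_1$ are $O(\eta^\gamma)$. Each of $\eta^\gamma$, $1-\chi$ and $\partial^r(f-\tilde f)$ has $L^2$ norm $O(M^{-\gamma})$. The same holds in every direction, so (a) follows from \eqref{eq:corr}.

\medskip
\emph{Step 7: proof of \textnormal{(b)}.}
The amplitudes do not depend on $u$. By \eqref{eq:bern}, the average of $F_1$ over $u=k/K$ is therefore a sum of boundedly many terms
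\[
\Delta^{2r}a\,\bigl[K^{-l}\beta_l(K\nu)-\beta_l(0)\bigr],\qquad a\in\cS_0,\quad l\ge2r .
\]
Apply $\partial^r$ using \eqref{eq:rule}. Each derivative that falls on $\beta_l(K\nu)$ produces an extra factor $K$, so the first part is $O(\Delta^rK^{r-l})=O((KM)^{-r})$. For the second part, $\partial^r(\Delta^{2r}a)\in\Delta^r\cS_r$, which is $O(\Delta^r\eta^\gamma)=O(M^{-s})$ by \eqref{eq:balance}. Thus the average of each $U_j$ is $O(M^{-s}+(KM)^{-r})$. Averaging \eqref{eq:corr} gives (b).
\end{proof}

\subsection{The Arithmetic Decomposition}

\begin{theorem}[Bias of an Arbitrary Weighting]\label{thm:decomp}
Let $s\le r+\frac12$. For weights $w$ on the equally spaced dictionary, put $G_w(t)=\sum_mw_mm^{-r}\beta_r(mt)$. Then
\[
\Bigl\|\sum_mw_me_m-\sum_{j=1}^d\partial_j^rf(x)\,G_w(x_j)\Bigr\|\lesssim\sum_mw_mm^{-s},
\]
and
\begin{equation}\label{eq:lcm}
\int_0^1G_w^2=\frac{2\zeta(2r)}{(2\pi)^{2r}}\sum_{m,l}\frac{w_mw_l}{\lcm(m,l)^{2r}} .
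\end{equation}
Consequently, if $w$ is supported on $\{1,\dots,M\}$,
\begin{equation}\label{eq:decomp}
\cE(w)\lesssim
\underbrace{\sum_{m,l}\frac{w_mw_l}{\lcm(m,l)^{2r}}}_{\textnormal{oscillating bias}}
+\underbrace{\Bigl(\sum_mw_mm^{-s}\Bigr)^2}_{\textnormal{remaining bias}}
+\underbrace{\frac{M^d}n}_{\textnormal{variance}} .
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:exp}(a) and the triangle inequality. By \eqref{eq:bern}, $G_w$ has mean zero, and its Fourier coefficient at $N\ne0$ is $-(2\pi iN)^{-r}\sum_{m\mid N}w_m$. Apply Parseval's identity and expand the square. The pair $(m,l)$ contributes exactly when $N$ is a multiple of $\lcm(m,l)$, which gives \eqref{eq:lcm}. Finally, \eqref{eq:decomp} follows from \eqref{eq:risk} and \eqref{eq:varup}.
\end{proof}

\subsection{Interpretation}

Take two learners with $m,l\asymp M$. The correlation of $\beta_r(mt)$ and $\beta_r(lt)$ is $(\gcd(m,l)^2/(ml))^r$, which is small for most pairs. Yet by Lemma~\ref{lem:var} the two learners share a fixed fraction of their noise. In bagging, the learners share their bias and averaging reduces the variance. Here the roles are reversed.

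\section{Main Theorems: How Far Weighting Can Raise the Order}

Write $\mathfrak r_n(t)=n^{-2t/(2t+d)}$. The two quantities $L^{-2t}$ and $L^d/n$ are both of order $\mathfrak r_n(t)$ when $L\asymp n^{1/(2t+d)}$. All rate statements are for $n\to\infty$.

\subsection{Equally Spaced Knots}

\begin{theorem}[The Half-Order Law]\label{thm:half}
Assume \textnormal{(A1)--(A3)} with $s=r+\frac12$. For the equally spaced dictionary, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=3pt]
\item Over all convex weights on any number of learners,
\[
\inf_w\cE(w)\asymp\mathfrak r_n\bigl(r+\tfrac12\bigr)=n^{-\frac{2r+1}{2r+1+d}} .
\]
The rate is attained by $w_m\propto m^r$ on $\{1,\dots,M\}$ with $M\asymp n^{1/(2r+1+d)}$. More generally, it is attained by any weights on this set with $w_m\lesssim m^r/M^{r+1}$.
\item The best single learner has risk $\asymp\mathfrak r_n(r)$. So does every geometric law, including the Fibonacci law, at its best value of $M$.
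\item The smallest risk over nonincreasing weights $w_1\ge w_2\ge\cdots$ is $\asymp\mathfrak r_n(1)$. This rate is attained by uniform weights on $\{1,\dots,M\}$ with $M\asymp n^{1/(2+d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in \textnormal{(i)}.}
Write $m=gi$ and $l=gj$ with $g=\gcd(m,l)$, so that $\lcm(m,l)=gij$. If $w_m\lesssim m^r/M^{r+1}$, then
\begin{equation}\label{eq:power}
\sum_{m,l}\frac{w_mw_l}{\lcm(m,l)^{2r}}
\lesssim M^{-2r-2}\sum_{g\le M}\Bigl(\sum_{i\le M/g}i^{-r}\Bigr)^2
\le M^{-2r-2}\sum_{g\le M}\Bigl(1+\log\frac Mg\Bigr)^2\lesssim M^{-2r-1}.
\end{equation}
Also $\sum_mw_mm^{-s}\lesssim M^{-s}$. By \eqref{eq:decomp}, $\cE(w)\lesssim M^{-2r-1}+M^d/n$.

\medskip
\emph{A variance bound.}
Put $\tau_L=\sum_{m>L}w_m$. Since $\|e_m\|\lesssim L^{-r}$ for $m>L$, Lemma~\ref{lem:var} at scale $\lfloor cL\rfloor$, with $c$ a small constant, gives
\begin{equation}\label{eq:tail}
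\cV(w)\gtrsim\tau_L^2L^d/n .
\end{equation}
If $cL<1$, this bound holds because $A_w$ fixes constant functions, so that $\|A_w\|_{\HS}\ge1$.

\medskip
\emph{Lower bound in \textnormal{(i)}.}
Fix a rational number $a/b$ in the interior of $Q_1$. A fraction $k/m\ne a/b$ with $m\le L$ satisfies $|k/m-a/b|\ge1/(bL)$. Hence none of the first $L$ learners has a knot in the interior of
\[
I=\Bigl[\frac ab,\ \frac ab+\frac1{bL}\Bigr].
\]
For large $L$ we have $I\subset Q_1$, and $g_I$ is orthogonal to $V_1,\dots,V_L$. Thus $\langle g_I,e_m\rangle=\langle g_I,f\rangle$ for all $m\le L$. For $m>L$, Proposition~\ref{prop:exp}(a) and \eqref{eq:test} give
\[
|\langle g_I,e_m\rangle|\lesssim m^{-r}L^{-1}+m^{-r-1/2}L^{-1/2}\lesssim L^{-r-1}.
\]
It follows that, for constants $c_1,C_1>0$,
\[
\|g_I\|\,\cA(w)^{1/2}\ge\bigl(c_1(1-\tau_L)-C_1\tau_L\bigr)L^{-r-1}.
\]
If $\tau_L\le c_1/(2c_1+2C_1)$, then $\cA(w)\gtrsim L^{-2r-1}$, because $\|g_I\|^2\asymp1/L$. Otherwise $\cV(w)\gtrsim L^d/n$ by \eqref{eq:tail}. Take $L\asymp n^{1/(2r+1+d)}$.

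\medskip
\emph{Proof of \textnormal{(ii)}.}
By \eqref{eq:pieces} and the Jackson bound, the $m$th learner has risk $\asymp m^{-2r}+m^d/n$. This gives the first claim.

For a geometric law, $w_M\gtrsim1$, so $\cV(w)\asymp M^d/n$ by \eqref{eq:varup} and \eqref{eq:tail}. Since $(M-i)(i+1)\ge M$ for $0\le i<M$, we have for every integer $K\ge0$
\[
\Bigl\|\sum_{m\le M-K}w_me_m\Bigr\|\lesssim M^{-r}\sum_{i\ge K}\rho^{-i}(i+1)^r .
\]
With $K=0$ this gives $\cA(w)\lesssim M^{-2r}$. For $K\ge1$, the learners with $m>M-K$ have total weight at least $w_M$, and their spaces lie in one spline space with at most $KM$ knots per axis. By \eqref{eq:pieces},
\[
\Bigl\|\sum_{m>M-K}w_me_m\Bigr\|\gtrsim(KM)^{-r}.
\]
For a large fixed $K$, this lower bound is at least twice the preceding upper bound. Hence $\cE(w)\asymp M^{-2r}+M^d/n$.

\medskip
\emph{Proof of \textnormal{(iii)}.}
For uniform weights, the first sum in \eqref{eq:decomp} is at most $M^{-2}\sum_{g,i,j}(gij)^{-2r}=\zeta(2r)^3M^{-2}$. The second term is at most $\zeta(r+\frac12)^2M^{-2}$. This gives the upper bound.

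Now let $w$ be nonincreasing. By Lemma~\ref{lem:bias}, $\cA(w)\gtrsim w_1^2$. If $w_1\ge1/(2L)$, then $\cA(w)\gtrsim L^{-2}$. Otherwise $\tau_L\ge1/2$, and $\cV(w)\gtrsim L^d/n$ by \eqref{eq:tail}. Take $L\asymp n^{1/(2+d)}$.
\end{proof}

\subsection{Arbitrary Knots}

The obstruction in Theorem~\ref{thm:half} is the gap beside a rational point. Staggering the knots removes it, and the squaring inequality \eqref{eq:square} then becomes the limit.

\begin{theorem}[The Order-Doubling Law]\label{thm:double}
Assume \textnormal{(A1)--(A3)} with $s=2r$.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=3pt]
\item For all $K,M\ge1$, over ensembles of $K$ learners with at most $M$ knots per axis each,
\[
\inf\cA(w)^{1/2}\asymp(KM)^{-r}+M^{-2r}.
\]
The $(M,K)$ staggered ensemble attains this order.
\item Over all ensembles, with any number of learners and any grids,
\[
\inf\cE(w)\asymp\mathfrak r_n(2r)=n^{-\frac{4r}{4r+d}} .
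\]
The staggered ensemble with $K=M\asymp n^{1/(4r+d)}$ attains this rate.
\item Over single learners with any grid, and over all ensembles whose spaces are nested, the smallest risk is $\asymp\mathfrak r_n(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound is Proposition~\ref{prop:exp}(b). For the lower bound, $A_wf$ is a spline with at most $KM$ knots per axis, so $\cA(w)^{1/2}\gtrsim(KM)^{-r}$ by \eqref{eq:pieces}. Each learner has $\|e_T\|^2\gtrsim M^{-2r}$, so $\cA(w)^{1/2}\gtrsim M^{-2r}$ by \eqref{eq:square}.

(ii) The upper bound follows from (i) and \eqref{eq:varup}. For the lower bound, take any ensemble and let $W_L$ be as in Lemma~\ref{lem:var}. If $W_L\ge1/2$, then $\cV(w)\gtrsim L^d/n$. Otherwise at least half of the weight is on learners with $\|e_T\|>c_0L^{-r}$, and \eqref{eq:square} gives $\cA(w)\gtrsim L^{-4r}$. Take $L\asymp n^{1/(4r+d)}$.

(iii) One equally spaced learner gives the upper bound. For nested spaces, $\langle e_T,e_{T'}\rangle=\min(\|e_T\|^2,\|e_{T'}\|^2)$. Hence $\cA(w)\ge(1-W_L)^2c_0^2L^{-2r}$. Combine this with Lemma~\ref{lem:var} and take $L\asymp n^{1/(2r+d)}$.
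\end{proof}

\subsection{Interpretation}

The test function in the proof of Theorem~\ref{thm:half}(i) also shows that
\[
\dist(f,\,V_1+\dots+V_M)\gtrsim M^{-r-1/2}.
\]
So the fixed law $w_m\propto m^r$ approximates $f$ as well, up to a constant, as the best function in the joint span of its $M$ learners. Its variance is still at most that of the largest learner.

A good law must spread its mass over many resolutions while giving little to the coarsest. Geometric laws fail the first requirement, and uniform weights fail the second. For splines, this confirms the thesis of \citet{fokoue2025} that weighting acts on approximation. It also shows that geometric laws with a fixed ratio, and the nonincreasing weights called admissible there, miss the optimal rate by a power of $n$.

Theorem~\ref{thm:double}(i) gives the useful size of an ensemble. For $K\le M$, the staggered ensemble has the bias order of a spline with $KM$ knots per axis and at most the variance of a spline with $M$. Beyond $K\asymp M$, further learners cannot improve the order.

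\section{Consequences, Tuning, and Outlook}

\subsection{Minimax Optimality and the Choice of Resolution}

The minimax rate over a ball of $C^s$ is $\mathfrak r_n(s)$ \citep{stone1982,tsybakov2009}. No single learner attains it when $s>r$.

\begin{corollary}[Minimax Ensembles of Saturated Learners]\label{cor:minimax}
Let $M\asymp n^{1/(2s+d)}$ and $p\in C^{s-r}$. Uniformly over $f$ in a ball of $C^s$, the risk is $O(\mathfrak r_n(s))$ for
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=2pt]
\item the equally spaced ensemble with $w_m\propto m^r$, $m\le M$, if $r<s\le r+\frac12$;
\item the staggered ensemble with $K\ge M^{(s-r)/r}$, if $r<s\le2r$.
\end{enumerate}
In each case, data-driven convex weights attain the same rate without knowledge of $s$.
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:decomp}, \eqref{eq:power} and $\sum_mw_mm^{-s}\lesssim M^{-s}$. Part (b) follows from Proposition~\ref{prop:exp}(b) and \eqref{eq:varup}.

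For the last claim we use \citet[Theorem 2.1]{bellec2018}. Given $y\sim N(\mu,v\,\Id)$ with $v$ known, and $N\ge2$ matrices $A_i$ of operator norm at most one, $Q$-aggregation returns a convex combination of the $A_iy$ whose risk is at most $\min_i\E|A_iy-\mu|^2+Cv\log N$. Apply this with $v=\sigma^2/n$ to the ensembles with $M=2,4,8,\ldots\le n$, taking $K=M$ in case (b), in the finite-dimensional span of their learners. The component of $f$ outside this span adds the same amount to every risk. The cost is $O(n^{-1}\log\log n)$, which is negligible.
\end{proof}

\subsection{Random Design Regression}\label{sec:reg}

Let $(X_i,Y_i)_{i\le n}$ be independent and identically distributed, with $X_i\sim p$ and $Y_i=f(X_i)+\varepsilon_i$. Assume $\E[\varepsilon_i\mid X_i]=0$ and $\E[\varepsilon_i^2\mid X_i]=\sigma^2$. The density $p$ is unknown. Let $\hat h_T$ be the ordinary least squares fit in $V_T$ if $\sum_iv(X_i)^2\ge\int v^2dx$ for all $v\in V_T$, and let $\hat h_T=0$ otherwise. Risk is still measured in $\sH$. A grid cuts the cube into boxes; let $\omega_T$ be their smallest volume.

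\begin{proposition}[Transfer to Regression]\label{prop:reg}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=2pt]
\item The rates attained by the fixed-weight ensembles in Theorems~\ref{thm:half} and~\ref{thm:double} and Corollary~\ref{cor:minimax} are also attained in regression. This holds for every $d$ with equally spaced knots, and for $d\le2r$ with staggered knots.
\item All risk lower bounds in Theorems~\ref{thm:half} and~\ref{thm:double} hold in regression for ensembles whose grids satisfy $\omega_T\ge n^{-1/2}$.
\end{enumerate}
In particular, for $d=1$ the whole table in the Introduction is exact in regression, among learners whose cells have length at least $n^{-1/2}$.
\end{proposition}

\begin{proof}
Suppose $\omega_T\ge n^{-\kappa}$ for a fixed $\kappa<1$. Let $\Phi(x)$ be the vector of an orthonormal basis of $V_T$, and put $\Lambda=\sup_x|\Phi(x)|^2\ge\dim V_T$. Equivalence of norms for polynomials on a box gives $\Lambda\lesssim1/\omega_T$. Define
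\[
\hat G=\frac1n\sum_i\Phi(X_i)\Phi(X_i)^\top,\qquad
\xi=\frac1n\sum_i\Phi(X_i)\bigl(\varepsilon_i+e_T(X_i)\bigr),\qquad
\tilde h_T=P_Tf+\Phi^\top\xi .
\]
Then $\E\xi=0$ and $\E|\xi|^2\le(\sigma^2\dim V_T+\Lambda\|e_T\|^2)/n$. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp2012} gives, for $0<\delta<1$,
\[
\mathbb P\bigl(\|\hat G-\Id\|_{\rm op}>\delta\bigr)\le2\dim V_T\,\exp\bigl(-n\delta^2/(3\Lambda)\bigr).
\]
Take $\delta^2=18\Lambda\log n/n$, which tends to zero. The exceptional event has probability $O(n^{-5})$ and depends only on the design. Off this event, and for large $n$, we have $\hat h_T=P_Tf+\Phi^\top\hat G^{-1}\xi$, so $\|\hat h_T-\tilde h_T\|\le2\delta|\xi|$.

For every design, $\|\hat h_T\|^2\le p_+\sum_iY_i^2$. Also $\|e_T\|_\infty\lesssim\Lambda^{1/2}$. So the conditional means of $\|\hat h_T\|^2$ and $\|\tilde h_T\|^2$, given the design, are $O(n^2)$. Therefore
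\begin{equation}\label{eq:lin}
\E\|\hat h_T-\tilde h_T\|^2\lesssim\frac{\Lambda\log n}{n}\cdot\frac{\dim V_T+\Lambda\|e_T\|^2}{n}+n^{-3}.
\end{equation}

(a) For equally spaced knots, $\Lambda\lesssim 1/\omega_T\le M^d$. For staggered knots, $\Lambda\lesssim1/\omega_T\lesssim M^{2d}$ and $\|e_T\|^2\lesssim M^{-2r}$, so $\Lambda\|e_T\|^2\lesssim M^d$ when $d\le2r$. In both cases the stated values of $M$ allow some $\kappa<1$; in the second case this is because $d<2s$. Hence $\E\|\hat h_T-P_Tf\|^2\lesssim M^d/n$. By convexity, the risk of the ensemble is $O(\cA(w)+M^d/n)$.

(b) Here $\Lambda\lesssim n^{1/2}$, so \eqref{eq:lin} is $O(n^{-1}\log n)$. The estimator $\sum_kw_k\tilde h_{T^k}$ has mean $A_wf$. Its part that is linear in the $\varepsilon_i$ has second moment $\sigma^2\|A_w\|_{\HS}^2/n$ and is uncorrelated with the rest. Its risk is therefore at least $\cE(w)$. By Minkowski's inequality, the root risk of $\sum_kw_k\hat h_{T^k}$ is at least $\cE(w)^{1/2}-O((n^{-1}\log n)^{1/2})$. The error term is negligible compared with every $\mathfrak r_n(t)^{1/2}$.

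For $d=1$, the ensembles that attain the rates in the table have $\omega_T\gtrsim n^{-2/5}$. This gives the last assertion.
\end{proof}

\subsection{Outlook}

Our risk lower bounds concern the best nonrandom convex weights, which is the usual oracle of model averaging. They do not cover signed weights, or weights and knots that depend on the noise. The upper bounds use $s-r$ derivatives of the design density, and we do not determine the exact rates for rougher designs. A further problem is to find the optimal constant in Theorem~\ref{thm:half}(i). Formula \eqref{eq:lcm} suggests that the optimal weights depend on the divisors of $m$.

\section{An Exact Illustration: Regressograms of a Straight Line}

Let $d=r=1$, $p=1$ and $f(x)=x$. Then $e_m=m^{-1}\beta_1(mx)$ exactly, and \eqref{eq:lcm} reads
\[
\cA(w)=\frac1{12}\sum_{m,l}\frac{w_mw_l}{\lcm(m,l)^2}.
\]
Every ensemble below has variance at most $\sigma^2M/n$.

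\begin{center}
\begin{tabular}{ll}
\toprule
Weights on $\{1,\dots,M\}$ & $\cA(w)$ as $M\to\infty$\\
\midrule
uniform & $\sim\frac{5\pi^2}{144}M^{-2}$\\[3pt]
the $M$th learner alone & $=\frac1{12}M^{-2}$\\[3pt]
$w_m\propto\rho^m$, $\rho>1$ & $\sim\frac1{12}\frac{\rho-1}{\rho+1}M^{-2}$\\[3pt]
$w_m\propto m$ & $\sim M^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

The first row uses $\sum_{m,l\ge1}\lcm(m,l)^{-2}=\zeta(2)^3/\zeta(4)$. In the third row, the off-diagonal terms sum to $O(M^{-4})$, because $\gcd(m,l)\le|m-l|$. For the last row,
\[
\cA(w)=\frac1{3M^2(M+1)^2}\sum_{\gcd(i,j)=1}\frac{\lfloor M/\max(i,j)\rfloor}{ij}.
\]
Euler's identity $\sum_jj^{-2}\sum_{i\le j}i^{-1}=2\zeta(3)$ gives $\sum_{i,j\ge1}(ij\max(i,j))^{-1}=3\zeta(3)$. Restricting to coprime pairs divides this by $\zeta(3)$. By dominated convergence, the displayed sum is asymptotic to $3M$.

\section{Conclusion}

Nonnegative weights can improve the rate of convergence of stable least squares learners. For splines of order $r$ with equally spaced knots, the gain is exactly half an order, and a fixed power law attains it. With freely chosen knots, the order can be doubled and no more. In both cases the variance stays of the same order as that of the finest learner, and the improvement comes from cancellation among the biases.

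\end{document}
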